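# Sharp error rates for composition lifts and quadratic path-complete Lyapunov functions on large Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel and Jungers proposed to refine a path-complete graph by iterating the composition lift, and they tested this procedure on Gaussian matrices. We determine how much it gains in high dimension, for the quadratic template, and how much any other graph could gain. Consider $m\ge2$ independent $n\times n$ Gaussian matrices with $n$ large. With high probability, the $T$-fold lift of the common Lyapunov graph overestimates the joint spectral radius by a relative error of exact order $1/(1+T)$. On the same event, every path-complete graph with $N$ nodes has error at least of order $1/(1+\log_mN)$, even if it is designed after seeing the matrices. The constants are absolute, and the statements hold as long as $m$, $T$ and $\log_mN$ are at most a small fixed power of $n$. In this range, no graph of the same size improves on the error of the lift by more than a constant factor.

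## I. Introduction

The switched linear system $x(t+1)=A_{\sigma(t)}x(t)$, with modes $\mathcal A=(A_1,\dots,A_m)$ in $\mathbb R^{n\times n}$, is asymptotically stable under arbitrary switching exactly when its joint spectral radius (JSR)
$$\rho(\mathcal A):=\lim_{K\to\infty}\max_{w\in\Sigma^K}\|A_w\|^{1/K}$$
is below one. Here $\Sigma=\{1,\dots,m\}$. For a word $w=i_1\cdots i_K$ and any tuple $x$ we write $x_w:=x_{i_K}\cdots x_{i_1}$, so that $x_{uv}=x_vx_u$. Throughout, $\succeq$ is the semidefinite order and scalars stand for multiples of the identity.

Path-complete Lyapunov functions [2] bound the JSR through linear matrix inequalities.

**Definition I.1 (Quadratic path-complete bounds).** A finite digraph $\mathcal G=(S,E)$ with $E\subseteq S\times S\times\Sigma$ is *path-complete* if every finite word labels a path. We let $\rho_{\mathcal G}(\mathcal A)$ be the infimum of all $r>0$ for which there are matrices $P_s\succ0$, $s\in S$, with
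$$r^2P_a\succeq A_i^{\mathsf T}P_bA_i\qquad\forall(a,b,i)\in E.\tag{1}$$
The *error* of $\mathcal G$ is $\operatorname{err}(\mathcal G):=\rho_{\mathcal G}(\mathcal A)/\rho(\mathcal A)-1$, which is nonnegative by [2, Thm. 2.4].

One way to reduce the error is to lift the graph [1], [3]. We list the letters attached to a node in the order in which they act.

**Definition I.2 (Composition lift).** For $T\ge1$, the $T$-forward composition lift $\mathcal G^{\circ T}$ has node set $S\times\Sigma^T$. For each $(a,b,i)\in E$ and each word $i_1\cdots i_T$, it has an edge labeled $i_1$ from $(a,i_1\cdots i_T)$ to $(b,i_2\cdots i_Ti)$. We put $\mathcal G^{\circ0}:=\mathcal G$.

The lift preserves path-completeness: to read a word, pad it with $T$ letters and follow a path of $\mathcal G$ labeled by all but the first $T$ letters. We write $\mathcal G_0$ for the path-complete graph with one node. Its lifts are the dual De Bruijn graphs.

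**Example I.3 (A Gaussian experiment).** Jongeneel and Jungers [1, Sec. IV-A] sampled pairs of $3\times3$ Gaussian matrices, conditioned on each matrix being stable. The first lift of $\mathcal G_0$ improved the bound in 12% of the samples, and the second lift improved it further in 5%. They concluded that lifting is a useful refinement procedure. ∘

This experiment leaves two questions open. *How fast does the error decay under lifting, for a typical system? Could another refinement procedure do substantially better?*

The available theory concerns the worst case. It is known that $\rho_{\mathcal G_0^{\circ T}}(\mathcal A)\le n^{1/(2T+2)}\rho(\mathcal A)$ [2, Thm. 6.1], which gives an error of order $(\log n)/T$ for large $T$. The lower bounds for common and piecewise quadratic Lyapunov functions in [4], [5] use specially constructed matrices. The statistical comparison of graphs is raised as a problem in [6]. Recently, Ninite and Jungers [7] found experimentally that, on random planar systems, graphs adapted to the matrices can be far smaller than De Bruijn graphs of equal accuracy. We know of no earlier matching bounds for a random ensemble.

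We answer both questions for unconditioned Gaussian matrices in high dimension. Theorem IV.1 shows that, with high probability,
$$\operatorname{err}(\mathcal G)\ge\frac{c_1}{1+\log_m|S|}\qquad\text{and}\qquad\operatorname{err}(\mathcal G^{\circ T})\le\frac{c_2}{1+T}$$
for all path-complete graphs simultaneously, provided that $n$ is large and $m$, $T$ and $\log_m|S|$ are at most $n^{1/600}$. The upper bound removes the dimension from the worst-case guarantee. The lower bound applies to every way of choosing the graph, including adaptive ones. We have not optimized the constants, and the theorem makes no prediction for $n=3$.

Section II proves the required inequalities for an operator model of large Gaussian matrices. Section III transfers them to finite dimension, and Section IV applies them to graphs.

## II. The circular model

Consider the full Fock space over $\mathbb C^{2m}$. It has an orthonormal basis indexed by the finite strings over $2m$ symbols, and $\Omega$ denotes the empty string. Let $L_1,\dots,L_m,R_1,\dots,R_m$ be the operators that prepend one symbol. They are isometries with mutually orthogonal ranges. Put
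$$C_i:=L_i+R_i^*,\qquad\Lambda:=\sum_iL_iL_i^*,\qquad\Lambda^\perp:=1-\Lambda.$$
The tuple $C$ is Voiculescu's free circular system [8]. The operator $\Lambda$ is an orthogonal projection with $\Lambda L_i=L_i$ and $\Lambda R_i=0$.

We start by completing a square, in the spirit of Lehner's computation of norms of free operators [9].

**Lemma II.1 (One-step inequalities).** *For all $t\in\mathbb R$ and $i\in\Sigma$,*
$$C_i(t-\Lambda)C_i^*\succeq(1-t)(t-L_iL_i^*),\tag{2}$$
$$C_i^*(t-\Lambda^\perp)C_i\succeq(1-t)(t-R_iR_i^*).\tag{3}$$

*Proof.* We have $C_i\Lambda=L_i\Lambda$ and $C_iC_i^*=1+L_iL_i^*+L_iR_i+R_i^*L_i^*$. Hence the two sides of (2) differ by
$$(t+L_iR_i)(t+L_iR_i)^*+L_i(\Lambda^\perp-R_iR_i^*)L_i^*\succeq0.$$
Similarly $C_i^*\Lambda^\perp=R_i\Lambda^\perp$, and the two sides of (3) differ by
$$(t+R_iL_i)(t+R_iL_i)^*+R_i(\Lambda-L_iL_i^*)R_i^*\succeq0.\qquad\square$$

Part (i) of the next lemma is well known, see for instance [10].

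**Lemma II.2 (Products).** *Let $w\in\Sigma^K$ with $K\ge1$. Then:*

(i) $\|C_w\|^2\le e(K+1)$;

(ii) *for every $t>0$,*
$$C_w\Lambda C_w^*\preceq tC_wC_w^*+e^{-tK},\qquad C_w^*\Lambda^\perp C_w\preceq tC_w^*C_w+e^{-tK};$$

(iii) $(C_wC_w^*)^2\succeq\frac{K+1}{2}\big(1-16(K+1)\Lambda\big)$.

*Proof.* Since $L_iL_i^*\preceq\Lambda$, iterating (2) gives
$$C_w(t-\Lambda)C_w^*\succeq(1-t)^K(t-\Lambda)\qquad(t\le1).$$
The choice $t=-1/K$ yields $C_wC_w^*/K\preceq e(1+1/K)$, which is (i). For $0<t<1$ the right side is at least $-e^{-tK}$. This gives the first inequality of (ii), which is trivial for $t\ge1$. The second follows from (3) in the same way.

For (iii), put $G_w:=C_wC_w^*$. We claim that if $\Lambda\xi=0$, then $G_w\xi=\xi+\eta$ with $\eta\in\operatorname{ran}\Lambda$ and $\|\eta\|^2=|w|\,\|\xi\|^2$. This holds for the empty word. Assume it for $w$ and apply it to $C_i^*\xi=R_i\xi$. We obtain
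$$G_{wi}\xi=C_i(R_i\xi+\eta)=\xi+L_i(R_i\xi+\eta),$$
and $R_i\xi\perp\eta$ proves the claim for $wi$.

For arbitrary $\xi$, the claim and (i) give
$$\|G_w\xi\|^2\ge\tfrac12\|G_w\Lambda^\perp\xi\|^2-\|G_w\Lambda\xi\|^2\ge\tfrac{K+1}2\|\Lambda^\perp\xi\|^2-e^2(K+1)^2\|\Lambda\xi\|^2.$$
Since $1+2e^2<16$, this proves (iii). $\square$

Next we average over words. For a probability measure $\mu$ on $\Sigma^K$, let $\mu^{\rm pre}(v)$ and $\mu^{\rm suf}(v)$ be the probabilities that the random word begins, respectively ends, with $v$.

**Definition II.3 (Spread measures).** For $d\ge1$, the measure $\mu$ is *$d$-spread* if:

(P) for every $w\in\Sigma^K$, the sum of $\mu^{\rm pre}(v)$ over the nonempty prefixes $v$ of $w$ is at most $d$;

(S) $\mu^{\rm suf}(v)\le2^{-|v|/2}$ for every word $v$.

For instance, the uniform measure is $1$-spread. We fix the absolute constant
$$\kappa:=\frac1{20}\prod_{j\ge1}\Big(1-\frac54\,2^{-j/2}\Big)\in(0,1).$$

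**Lemma II.4 (Averages over spread measures).** *Let $\mu$ be $d$-spread on $\Sigma^K$ with $K\ge40$. Let $\hat w$ denote the prefix of $w$ of length $h:=\lfloor K/2\rfloor$. Then*
$$\sum_w\mu(w)\,C_{\hat w}^*C_{\hat w}\preceq e(d+1),\tag{4}$$
$$\sum_w\mu(w)\,C_wC_w^*\succeq4\kappa,\tag{5}$$
$$\sum_w\mu(w)\,C_wC_{\hat w}^*C_{\hat w}C_w^*\succeq\kappa K.\tag{6}$$

*Proof.* All sums run over words of positive probability.

Put $t_v:=\mu^{\rm pre}(v)/d$, and let $\pi(v)$ be the product of $1+t_u$ over the nonempty prefixes $u$ of $v$. By (P), $\pi(v)\le e$. Inequality (3) with $t=-t_{vi}$ gives, for $|v|<K$,
$$\sum_i\frac{C_i^*(t_{vi}+\Lambda^\perp)C_i}{\pi(vi)}\preceq\sum_i\frac{t_{vi}+R_iR_i^*}{\pi(v)}\preceq\frac{t_v+\Lambda^\perp}{\pi(v)}.$$
Thus $\sum_{|v|=j}\pi(v)^{-1}C_v^*(t_v+\Lambda^\perp)C_v$ is nonincreasing in $j$. At $j=0$ it is at most $1+1/d$. At $j=h$ it dominates the left side of (4) divided by $ed$. This proves (4).

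Now put $t'_v:=\frac54\mu^{\rm suf}(v)$, and let $\pi'(v)$ be the product of $1-t'_u$ over the nonempty suffixes $u$ of $v$. By (S), all factors are positive and $\pi'(v)\ge20\kappa$. Inequality (2) gives
$$\sum_i\frac{C_i(t'_{iv}-\Lambda)C_i^*}{\pi'(iv)}\succeq\frac{t'_v-\Lambda}{\pi'(v)}.$$
By induction on $j\le K$,
$$\sum_{|v|=j}\pi'(v)^{-1}C_v(t'_v-\Lambda)C_v^*\succeq\tfrac54-\Lambda\succeq\tfrac14.$$
Consequently, whenever operators $Z_v\succeq0$ satisfy $t'_vZ_v\succeq t'_v-\Lambda$,
$$\sum_{|v|=j}\mu^{\rm suf}(v)\,C_vZ_vC_v^*\succeq16\kappa\sum_{|v|=j}\frac{C_v\,t'_vZ_v\,C_v^*}{\pi'(v)}\succeq4\kappa.\tag{7}$$
Taking $j=K$ and $Z_v=1$ proves (5).

For (6), write $w=\hat wv$. The operator in the summand of (6) is then $C_v(C_{\hat w}C_{\hat w}^*)^2C_v^*$. Take $j=K-h$, and let $Z_v$ be the conditional mean of $\frac2{h+1}(C_{\hat w}C_{\hat w}^*)^2$ given $v$. Then $Z_v\succeq0$, and $Z_v\succeq1-16K\Lambda$ by Lemma II.2(iii). As $K\ge40$, we have $16Kt'_v\le20K\,2^{-K/4}\le1$, so (7) applies. Multiplying it by $(h+1)/2\ge K/4$ proves (6). $\square$

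The right side of (6) grows with $K$, while that of (4) does not. This gap will give the lower bound for graphs.

## III. The Gaussian model

We call $\mathcal A$ *Gaussian* if all entries of $A_1,\dots,A_m$ are independent with law $\mathcal N(0,1/n)$. The normalization does not affect the error of a graph.

The norm of a fixed polynomial in such matrices converges to that of the same polynomial in $C$ [11], [12]. We need a version that is uniform over polynomials of growing degree.

A *$k$-monomial* is an expression $x_{w_1}x_{w_2}^*x_{w_3}x_{w_4}^*$ with possibly empty words of length at most $k$. A *$k$-polynomial* is a sum $f=\sum_l\alpha_l\,\mathsf E_{a_lb_l}\otimes M_l$, with real $\alpha_l$, $2\times2$ matrix units $\mathsf E_{ab}$ and $k$-monomials $M_l$. Its *weight* is $\sum_l|\alpha_l|$. A scalar polynomial $f$ is treated as $\mathsf E_{11}\otimes f$.

**Definition III.1 (Regular systems).** A tuple $\mathcal A$ of invertible real matrices is *$k$-regular* if
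$$f(C)\succeq0\implies f(\mathcal A)\succeq-k^{-3}$$
for every formally self-adjoint $k$-polynomial $f$ of weight at most $k^2$.

To prove that Gaussian systems are regular, we use a theorem of Bandeira, Boedihardjo and van Handel. Recall that a free semicircular family can be realized as $s_j=\mathsf l_j+\mathsf l_j^*$, where the $\mathsf l_j$ are the creation operators of orthonormal vectors on a full Fock space.

**Theorem III.2 (Concentration of the spectrum [13, Thm. 2.1]).** *Let $X=X_0+\sum_{j\ge1}\gamma_jX_j$, with self-adjoint $D\times D$ matrices $X_j$ and independent standard real Gaussians $\gamma_j$. Put $X_{\rm free}:=X_0\otimes1+\sum_{j\ge1}X_j\otimes s_j$ and*
$$\sigma(X)^2:=\Big\|\sum_{j\ge1}X_j^2\Big\|,\qquad v(X)^2:=\sup_{\|Y\|_{\rm HS}\le1}\sum_{j\ge1}|\operatorname{tr}X_jY|^2.$$
*For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within*
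$$c_0\big(\sqrt{v(X)\sigma(X)}\,(\log D)^{3/4}+v(X)\,t\big)$$
*of the spectrum of $X_{\rm free}$. The constant $c_0$ is absolute.*

We also use three classical facts.

- **(F1)** Every scalar polynomial $f$ of degree at most $q$ in the $C_i$ and $C_i^*$ satisfies $\|f\|\le(q+1)^{3/2}\|f\Omega\|$. This is Bożejko's Haagerup-type inequality [14], applied to the free semicircular family formed by the real and imaginary parts of the $\sqrt2\,C_i$.
- **(F2)** Any $2m$ isometries with mutually orthogonal ranges are the images of the $L_i,R_i$ under a unital $*$-homomorphism. This is the universal property of the Cuntz–Toeplitz algebra [15].
- **(F3)** For Gaussian $\mathcal A$, we have $\mathbb P(\|A_i\|>3)\le e^{-n/2}$ [16, Thm. II.13].

**Lemma III.3 (Gaussian systems are regular).** *Let $n$ exceed a suitable absolute constant, let $k=\lfloor n^{1/200}\rfloor$ and let $2\le m\le k$. Then a Gaussian $\mathcal A$ is $k$-regular with probability at least $1-\exp(-n^{1/3})$.*

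*Proof.* We combine Maurey's sampling argument with the linearization method of [11]. All numerical estimates below hold for large $k$. Invertibility holds almost surely.

Call $\pm\frac12(\mathsf E_{ab}\otimes M+\mathsf E_{ba}\otimes M^*)$ an *atom* if $M$ is a $k$-monomial. There are at most $8(2m^k)^4\le\exp(k^2)$ atoms. By Lemma II.2(i), every product of consecutive letters of a $k$-monomial has norm at most $e^2(k+1)^2\le8k^2$ at $C$. After dividing by $k^2$, it suffices to prove that
$$\lambda_{\min}(f(\mathcal A))\ge\lambda_{\min}(f(C))-k^{-5}\tag{8}$$
for all convex combinations $f$ of atoms. Here $\lambda_{\min}$ is the bottom of the spectrum.

*Step 1: reduction to finitely many polynomials.* Put $\nu:=k^{20}$. We claim that (8) follows if
$$\lambda_{\min}(g(\mathcal A))\ge\lambda_{\min}(g(C))-k^{-6}\tag{9}$$
holds for every average $g$ of $\nu$ atoms.

Fix $\mathcal A$ and $f$, and let $g$ be the average of $\nu$ independent random atoms with mean $f$. Each of the four entries of $g-f$ satisfies $\mathbb E\|(g-f)_{ab}(C)\Omega\|^2\le64k^4/\nu$. By (F1),
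$$\mathbb E\|g(C)-f(C)\|\le4(4k+1)^{3/2}\cdot8k^{-8}\le k^{-6}.$$
Concavity of $\lambda_{\min}$ and (9) now give
$$\lambda_{\min}(f(\mathcal A))\ge\mathbb E\,\lambda_{\min}(g(\mathcal A))\ge\lambda_{\min}(f(C))-2k^{-6},$$
which proves the claim.

*Step 2: linearization.* Fix
$$g=\frac1{2\nu}\sum_{l=1}^\nu\epsilon_l(\mathsf E_{a_lb_l}\otimes M_l+\mathsf E_{b_la_l}\otimes M_l^*),\qquad\epsilon_l=\pm1.$$
Let $Y_l$ be the upper bidiagonal matrix with ones on the diagonal and the successive letters of $M_l$, negated, above it. Its size is at most $4k+1$, and it is always invertible. The nonzero entries of $Y_l^{-1}$ are products of consecutive letters, and its upper right entry is $M_l$. Put $Y:=\bigoplus_lY_l$.

Define scalar matrices $F_1,F_2$ with two columns and the same row blocks as $Y$. In block $l$, the only nonzero entry of $F_1$ is $\epsilon_l/\sqrt{2\nu}$, in the first row and column $a_l$. That of $F_2$ is $1/\sqrt{2\nu}$, in the last row and column $b_l$. For $z\in\mathbb R$, set
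$$F:=\begin{pmatrix}F_1\\F_2\end{pmatrix},\qquad J:=\begin{pmatrix}0&Y^*\\Y&0\end{pmatrix},\qquad\mathcal L_z:=\begin{pmatrix}zI_2&F^{\mathsf T}\\F&J\end{pmatrix}.$$
Then $\|F\|\le1$ and $F^{\mathsf T}J^{-1}F=g$. By the Schur complement formula, $\mathcal L_z$ is invertible exactly when $z-g$ is, and then
$$\mathcal L_z^{-1}=\begin{pmatrix}0&0\\0&J^{-1}\end{pmatrix}+\begin{pmatrix}1\\-J^{-1}F\end{pmatrix}(z-g)^{-1}\begin{pmatrix}1&-F^{\mathsf T}J^{-1}\end{pmatrix}.\tag{10}$$
Fix $z\le\lambda_{\min}(g(C))-k^{-6}$. Since $\|J(C)^{-1}\|\le8k^2(4k+1)$, formula (10) yields
$$\|\mathcal L_z(C)^{-1}\|\le k^{13}.\tag{11}$$

*Step 3: comparison of spectra.* We can write
$$\mathcal L_z(x)=D_0\otimes1+\sum_i(D_i\otimes x_i+D_i^{\mathsf T}\otimes x_i^*).$$
The coefficients have size at most $k^{22}$. For $i\ge1$ their entries lie in $\{0,-1\}$, so $\|D_i\|_{\rm HS}\le k^{22}$.

The Gaussian matrix $X:=\mathcal L_z(\mathcal A)$ has coefficients $n^{-1/2}(D_i\otimes\mathsf E_{ab}+D_i^{\mathsf T}\otimes\mathsf E_{ba})$, now with $n\times n$ matrix units. Therefore
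$$\sigma(X)^2=\Big\|\sum_i\Big(D_iD_i^{\mathsf T}+D_i^{\mathsf T}D_i+\frac{D_i^2+(D_i^{\mathsf T})^2}n\Big)\Big\|\le4mk^{44}\le k^{46}.$$
For each $i$, the matrices $D_i\otimes\mathsf E_{ab}$ are Hilbert–Schmidt orthogonal, so Bessel's inequality gives $v(X)^2\le4mk^{44}/n\le k^{46}/n$. Apply Theorem III.2 with $t=n^{1/4}$. With probability at least $1-e^{-\sqrt n}$, all eigenvalues of $X$ are within $O(k^{23}n^{-1/4}\log n)\le k^{-15}$ of the spectrum of $X_{\rm free}$.

We have $X_{\rm free}=\mathcal L_z(\tilde L+\tilde R^*)$, where
$$\tilde L_i:=n^{-1/2}\sum_{a,b}\mathsf E_{ab}\otimes\mathsf l_{iab},\qquad\tilde R_i:=n^{-1/2}\sum_{a,b}\mathsf E_{ba}\otimes\mathsf l_{iab}.$$
Direct multiplication gives $\tilde L_i^*\tilde L_j=\tilde R_i^*\tilde R_j=\delta_{ij}$ and $\tilde L_i^*\tilde R_j=\delta_{ij}/n$. Put
$$\hat R_i:=(\tilde R_i-\tilde L_i/n)/\sqrt{1-n^{-2}}.$$
The $\tilde L_i,\hat R_i$ are isometries with mutually orthogonal ranges, and $\|\hat R_i-\tilde R_i\|\le2/n$. By (F2), the spectrum of $\mathcal L_z(\tilde L+\hat R^*)$ is contained in that of $\mathcal L_z(C)$. This self-adjoint operator differs from $X_{\rm free}$ by at most $4mk^{22}/n\le k^{-15}$ in norm.

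By (11), on the event above all eigenvalues of $X$ have modulus at least $k^{-13}-2k^{-15}>k^{-14}$. The upper left block of (10) then shows that $g(\mathcal A)$ has no eigenvalue within $k^{-14}$ of $z$.

*Step 4: a union bound.* If all $\|A_i\|\le3$, then $\|g(\mathcal A)\|\le3^{4k}$. Apply Step 3 to a $k^{-14}$-net of the interval $[-3^{4k},\lambda_{\min}(g(C))-k^{-6}]$ with at most $\exp(k^2)$ points. There are at most $\exp(k^{22})$ choices of $g$. By (F3), the probability that (9) fails for some $g$ is at most
$$\exp(k^{23}-\sqrt n)+me^{-n/2}\le\exp(-n^{1/3}).\qquad\square$$

### A. Properties of regular systems

The remaining arguments are deterministic. From now on, $k$ exceeds a sufficiently large absolute constant.

**Lemma III.4 (Norms, JSR and traces).** *Let $\mathcal A$ be $k$-regular.*

(i) *If $1\le|w|\le k$, then $\|A_w\|^2\le6|w|$.*

(ii) *We have $|\log\rho(\mathcal A)|\le(\log k)/k$.*

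(iii) *Let $\mu$ be $d$-spread on $\Sigma^K$, with $40\le K\le k$ and $d\le k$. If $P,Q\succeq0$ satisfy $P\succeq A_w^{\mathsf T}QA_w$ for all $w$ in the support of $\mu$, then*
$$\operatorname{tr}P\ge\frac{\kappa K}{12d}\operatorname{tr}Q.$$

*Proof.* Lemma II.2(i) and inequalities (4)–(6) assert the positivity at $C$ of $k$-polynomials of weight at most $k^2$. They therefore hold at $\mathcal A$ up to $k^{-3}$. Since $2e<6$, this proves (i), and hence $\rho(\mathcal A)\le(6k)^{1/(2k)}$.

From (5) we get $m^{-k}\sum_{|w|=k}A_wA_w^{\mathsf T}\succeq\kappa$. Iterating gives $\max_{|w|=jk}\|A_w\|^2\ge\kappa^j$ for all $j$. So $\rho(\mathcal A)\ge\kappa^{1/(2k)}$, and (ii) follows.

For (iii), multiply the hypothesis by $\mu(w)A_{\hat w}^{\mathsf T}A_{\hat w}$, take traces and sum over $w$. By (4) and (6),
$$6d\operatorname{tr}P\ge\sum_w\mu(w)\operatorname{tr}(PA_{\hat w}^{\mathsf T}A_{\hat w})\ge\sum_w\mu(w)\operatorname{tr}(QA_wA_{\hat w}^{\mathsf T}A_{\hat w}A_w^{\mathsf T})\ge\frac{\kappa K}2\operatorname{tr}Q.\qquad\square$$

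In (iii), the matrices $P,Q$ and the measure $\mu$ may depend on $\mathcal A$ in any way.

## IV. Main results

**Theorem IV.1 (Error rates on Gaussian systems).** *Let $\alpha=1/600$. There are absolute constants $c_1,c_2,n_0>0$ with the following property. Let $n\ge n_0$ and $2\le m\le n^\alpha$, and let $\mathcal A$ be Gaussian. With probability at least $1-\exp(-n^{1/3})$, all of the following hold:*

(i) $|\log\rho(\mathcal A)|\le n^{-2\alpha}$;

(ii) *every path-complete graph $\mathcal G$ with $N\le m^{n^\alpha}$ nodes satisfies*
$$\operatorname{err}(\mathcal G)\ge\frac{c_1}{1+\log_mN};$$

(iii) *for every path-complete graph $\mathcal G$ and every integer $0\le T\le n^\alpha$,*
$$\operatorname{err}(\mathcal G^{\circ T})\le\frac{c_2}{1+T}.$$

We prove the two bounds for regular systems and then combine them.

### A. A lower bound for all graphs

A small path-complete graph has to route many words between the same two nodes. We turn these words into spread measures and apply Lemma III.4(iii) around a cycle. Put $\lambda:=\lceil216/\kappa\rceil$.

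**Lemma IV.2 (Small graphs are conservative).** *Let $\mathcal A$ be $k$-regular, and let $\mathcal G$ be path-complete with $N$ nodes. If $4\lambda(1+\log_mN)\le k$, then*
$$\log\rho_{\mathcal G}(\mathcal A)\ge\frac1{4\lambda(1+\log_mN)}.$$

*Proof.* Put $d:=1+\lceil2\log_mN\rceil$ and $K:=\lambda d$. Then $2K\le4\lambda(1+\log_mN)\le k$.

*Step 1: a cycle that carries many words.* Let $U(a,b)\subseteq\Sigma^K$ be the set of labels of paths of length $K$ from $a$ to $b$. Call $(a,b)$ *heavy* if $|U(a,b)|\ge m^{K-d}$. The sets of the other pairs cover at most $N^2m^{K-d}<m^K$ words, so some word $u_0\in\Sigma^K$ lies in none of them.

Take a path labeled by $N$ repetitions of $u_0$, and record its nodes at times $0,K,\dots,NK$. Consecutive recorded nodes form heavy pairs, and two recorded nodes coincide. We obtain $a_0,\dots,a_p=a_0$, with $p\ge1$, such that each $U_j:=U(a_{j-1},a_j)$ has at least $m^{K-d}$ elements. Indices are taken modulo $p$.

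*Step 2: spread measures.* We use a maximization argument familiar from work on sunflowers [17]. Choose a word $s_j$ maximizing $m^{|s|/2}\,|\{u:us\in U_j\}|$, and put $W_j:=\{u:us_j\in U_j\}$. Comparison with the empty word gives
$$m^{K-d-|s_j|/2}\le|W_j|\le m^{K-|s_j|}.$$
It follows that
$$|s_j|\le2d,\qquad|W_j|\ge m^{K-2d},\qquad|W_j|\ge m^{K-|s_j|-d}.\tag{12}$$
Let $\mu_j$ be uniform on $\{s_{j-1}u:u\in W_j\}$. These words have length $K_j=K+|s_{j-1}|-|s_j|$, which lies in $[2K/3,4K/3]\subseteq[40,k]$. We claim that $\mu_j$ is $4d$-spread.

By the first and last bounds in (12), $\mu_j^{\rm pre}(v)\le\min\{1,m^{3d-|v|}\}$. The sum in (P) is therefore at most $3d+1\le4d$.

If $|v|\le K-|s_j|$, then comparing $s_j$ with $vs_j$ in the maximization gives $\mu_j^{\rm suf}(v)\le m^{-|v|/2}$. If $K-|s_j|<|v|\le K_j$, then
$$\mu_j^{\rm suf}(v)\le1/|W_j|\le m^{-2K/3}\le m^{-|v|/2}.$$
This proves (S).

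*Step 3: multiplication around the cycle.* Let $r$ and $(P_s)$ satisfy (1), and put $Q_j:=A_{s_j}^{\mathsf T}P_{a_j}A_{s_j}\succ0$. For $u\in W_j$, chaining (1) along a path labeled $us_j$ gives $r^{2K}P_{a_{j-1}}\succeq A_u^{\mathsf T}Q_jA_u$. A congruence by $A_{s_{j-1}}$ turns this into
$$r^{2K}Q_{j-1}\succeq A_w^{\mathsf T}Q_jA_w\qquad\forall w\in\operatorname{supp}\mu_j.$$
By Lemma III.4(iii),
$$r^{2K}\operatorname{tr}Q_{j-1}\ge\frac{\kappa K_j}{48d}\operatorname{tr}Q_j\ge\frac{\kappa\lambda}{72}\operatorname{tr}Q_j\ge3\operatorname{tr}Q_j.$$
The traces cancel in the product over $j$. Hence $r^{2K}\ge3$, and so $\log r\ge1/(2K)$. $\square$

### B. An upper bound for the composition lift

Write $|B|:=(B^{\mathsf T}B)^{1/2}$. The converse lemma in [1, Sec. III-A] uses the forms $x^{\mathsf T}|A_w|^2x$. We use $x^{\mathsf T}|A_w|x$ instead. These forms grow by a bounded factor over a block of letters, for every block length up to $k$. Define the absolute constant
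$$\Gamma:=2+9\sqrt{12}\sum_{i,j\ge0}2^{-(i+j)/2}\big(\sqrt{i+1}+\sqrt{j+1}\big)<\infty.$$

**Lemma IV.3 (Bounded growth over a block).** *Let $\mathcal A$ be $k$-regular and $1\le\ell\le k$. For all $w,w'\in\Sigma^\ell$,*
$$A_w^{\mathsf T}|A_{w'}|A_w\preceq\Gamma^2|A_w|.$$

*Proof.* Put $B:=A_w$ and $B':=A_{w'}$. The polar decomposition gives $B=|B^{\mathsf T}|^{1/2}O|B|^{1/2}$ with $O$ orthogonal. It therefore suffices to show that
$$\big\||B'|^{1/2}|B^{\mathsf T}|^{1/2}\big\|\le\Gamma.\tag{13}$$
For $i,j\ge0$, put
$$\tau_j:=6\ell\,4^{-j},\qquad t_j:=2(j+1)/\ell,\qquad\theta_{ij}:=\sqrt{t_i}+\sqrt{t_j}.$$
Note that $e^{-t_j\ell}\le t_j\tau_j$. Let $j_*$ be the first index with $\tau_{j_*}\le1/(6\ell)$.

*Step 1: a bilinear estimate.* In the circular model, inserting $\Lambda+\Lambda^\perp$ and using Lemma II.2(ii) gives
$$\begin{aligned}|\langle\eta,C_{w'}C_w\xi\rangle|&\le\|\Lambda C_{w'}^*\eta\|\,\|C_w\xi\|+\|C_{w'}^*\eta\|\,\|\Lambda^\perp C_w\xi\|\\&\le\theta_{ij}\big(\|C_{w'}^*\eta\|^2+\tau_i\|\eta\|^2\big)^{1/2}\big(\|C_w\xi\|^2+\tau_j\|\xi\|^2\big)^{1/2}.\end{aligned}$$
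Equivalently, the $k$-polynomial
$$\begin{pmatrix}x_{w'}x_{w'}^*+\tau_i&\theta_{ij}^{-1}x_{w'}x_w\\\theta_{ij}^{-1}x_w^*x_{w'}^*&x_w^*x_w+\tau_j\end{pmatrix}$$
is positive semidefinite at $C$. Its weight is at most $15\ell\le k^2$. For $i,j<j_*$ we have $\tau_i,\tau_j\ge k^{-3}$, so regularity yields
$$|\eta^{\mathsf T}B'B\xi|\le\theta_{ij}\big(\|B'^{\mathsf T}\eta\|^2+2\tau_i\|\eta\|^2\big)^{1/2}\big(\|B\xi\|^2+2\tau_j\|\xi\|^2\big)^{1/2}.\tag{14}$$

*Step 2: a dyadic decomposition.* By Lemma III.4(i), the spectra of $BB^{\mathsf T}$ and $B'^{\mathsf T}B'$ lie in $[0,\tau_0]$. For $j<j_*$, let $\Pi_j$ and $\Pi'_j$ be their respective spectral projections for $(\tau_{j+1},\tau_j]$. Let $\Pi_*$ and $\Pi'_*$ be those for $[0,\tau_{j_*}]$.

A unit vector in $\operatorname{ran}\Pi_j$ equals $B\xi$ with $\|\xi\|^2\le4/\tau_j$. A unit vector in $\operatorname{ran}\Pi'_i$ equals $B'^{\mathsf T}\eta$ with $\|\eta\|^2\le4/\tau_i$. Thus (14) gives $\|\Pi'_i\Pi_j\|\le9\theta_{ij}$, and
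$$\big\||B'|^{1/2}\Pi'_i\Pi_j|B^{\mathsf T}|^{1/2}\big\|\le9\theta_{ij}(\tau_i\tau_j)^{1/4}=9\sqrt{12}\,2^{-(i+j)/2}\big(\sqrt{i+1}+\sqrt{j+1}\big).$$
Now insert
$$1=\Pi'_*+(1-\Pi'_*)\Pi_*+\sum_{i,j<j_*}\Pi'_i\Pi_j$$
between the two factors in (13). Each of the first two terms contributes at most $(\tau_{j_*}\tau_0)^{1/4}\le1$. Summing all contributions proves (13). $\square$

We pass from blocks to single letters with a telescoping sum, similar to the one used in [2, Thm. 6.1].

**Lemma IV.4 (A certificate on the lift).** *Let $\mathcal A$ be $k$-regular. For every path-complete $\mathcal G$ and every $0\le T\le k$,*
$$\rho_{\mathcal G^{\circ T}}(\mathcal A)\le\Gamma^{3/(T+1)}.$$

*Proof.* For $T=0$, take $P_s=I$ and use $\|A_i\|^2\le6$.

For $T\ge1$, put $\ell:=\lfloor(T+1)/2\rfloor\ge(T+1)/3$ and $r:=\Gamma^{1/\ell}$. To the node $(a,i_1\cdots i_T)$, assign
$$P_{i_1\cdots i_T}:=\sum_{j=0}^{\ell-1}r^{-2j}A_{i_1\cdots i_j}^{\mathsf T}\,|A_{i_{j+1}\cdots i_{j+\ell}}|\,A_{i_1\cdots i_j}\succ0.$$
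This is well defined because $2\ell-1\le T$.

Every edge of the lift has some label $i_1$ and goes from a word $i_1\cdots i_T$ to a word $i_2\cdots i_{T+1}$. With $w=i_1\cdots i_\ell$ and $w'=i_{\ell+1}\cdots i_{2\ell}$, the sums telescope to
$$P_{i_1\cdots i_T}-r^{-2}A_{i_1}^{\mathsf T}P_{i_2\cdots i_{T+1}}A_{i_1}=|A_w|-\Gamma^{-2}A_w^{\mathsf T}|A_{w'}|A_w.$$
The right side is positive semidefinite by Lemma IV.3. $\square$

*Proof of Theorem IV.1.* Take $k=\lfloor n^{3\alpha}\rfloor$, and work on the event of Lemma III.3. Part (i) follows from Lemma III.4(ii) for large $n$.

For large $n$ we also have $4\lambda(1+n^\alpha)\le k$ and $8\lambda(1+n^\alpha)\le n^{2\alpha}$. Lemma IV.2 and (i) then give
$$\operatorname{err}(\mathcal G)\ge\log\frac{\rho_{\mathcal G}(\mathcal A)}{\rho(\mathcal A)}\ge\frac1{8\lambda(1+\log_mN)}.$$
This is (ii) with $c_1=1/(8\lambda)$.

Lemma IV.4 and (i) give $1+\operatorname{err}(\mathcal G^{\circ T})\le(e\Gamma^3)^{1/(T+1)}$. By convexity of the exponential, (iii) holds with $c_2=e\Gamma^3$. $\square$

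### C. Consequences for refinement

**Corollary IV.5 (Rate of refinement and size of certificates).** *Under the assumptions of Theorem IV.1, the following hold on its event.*

(i) *If $\mathcal G$ is path-complete with $N$ nodes and $T+\log_mN\le n^\alpha$, then*
$$\frac{c_1}{1+T+\log_mN}\le\operatorname{err}(\mathcal G^{\circ T})\le\frac{c_2}{1+T}.$$
*If, in addition, $1+T>(c_2/c_1)(1+\log_mN)$, then $\rho_{\mathcal G^{\circ T}}(\mathcal A)<\rho_{\mathcal G}(\mathcal A)$.*

(ii) *Let $N(\varepsilon)$ be the least number of nodes of a path-complete graph with error at most $\varepsilon$. If $c_2n^{-\alpha}\le\varepsilon\le c_1/2$, then*
$$m^{c_1/(2\varepsilon)}\le N(\varepsilon)\le m^{c_2/\varepsilon}.$$

*Proof.* Part (i) follows from Theorem IV.1(ii) and (iii), because $\mathcal G^{\circ T}$ has $Nm^T$ nodes.

For (ii), the graph $\mathcal G_0^{\circ T}$ with $T=\lfloor c_2/\varepsilon\rfloor$ gives the upper bound. Theorem IV.1(ii) therefore applies to a smallest graph, and gives $\log_mN(\varepsilon)\ge c_1/\varepsilon-1\ge c_1/(2\varepsilon)$. $\square$

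In terms of stability, let $\varepsilon$ be as in (ii) and rescale $\mathcal A$ to have JSR $1/(1+\varepsilon)$. The resulting system is stable, yet every quadratic path-complete certificate for it uses at least $m^{c_1/(2\varepsilon)}$ functions.

Since only nodes are counted, this bound covers the graphs produced by the adaptive algorithm of [7]. It also covers all finite path-complete subgraphs of the transitive composition lift of [1].

**Example IV.6 (The Euclidean certificate loses a logarithm).** The converse lemma of [1, Sec. III-A] uses $\|x\|_2^2$ as a common Lyapunov function for all words of length $K$. This certifies the bound $r_K:=\max_{|w|=K}\|A_w\|^{1/K}$.

Let $\mathcal A$ be $k$-regular and $40\le K\le k$. Apply Lemma III.4(iii) with the uniform measure, $Q=I$ and $P=r_K^{2K}I$. Together with Lemma III.4(i), this gives $\kappa K/12\le r_K^{2K}\le6K$. Hence
$$\log r_K=\frac{\log K}{2K}+O(1/K),\qquad\text{whereas}\qquad\log\rho_{\mathcal G_0^{\circ(K-1)}}(\mathcal A)\le\frac{3\log\Gamma}K.$$
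Optimizing the quadratic forms on the lift thus removes a factor $\log K$. ∘

**Example IV.7 (A restriction on $N$ is necessary).** A standard covering argument shows that Theorem IV.1(ii) cannot hold for all $N$. Suppose $\rho(\mathcal A)>0$ and fix $\varepsilon>0$. Take a norm $\|\cdot\|_*$ in which every $A_i$ has operator norm at most $(1+\varepsilon)\rho(\mathcal A)$. By John's theorem, we may choose coordinates with $\|x\|_2^2\le\|x\|_*^2\le n\|x\|_2^2$.

The set $\mathcal K:=\{P\succeq0:x^{\mathsf T}Px\le\|x\|_*^2\ \forall x\}$ contains an $\varepsilon$-net, in spectral norm, of size at most $(1+2n/\varepsilon)^{n^2}$. Use the matrices $P+\varepsilon I$, with $P$ in the net, as nodes. Put $r^2=(1+\varepsilon)^3\rho(\mathcal A)^2$ and include every edge that satisfies (1).

For each node $P_b$ and each $i$, the matrix $r^{-2}A_i^{\mathsf T}P_bA_i$ lies in $\mathcal K$, so some node dominates it. Every node therefore has an incoming edge with every label, and the graph is path-complete. For fixed $n$, the best error consequently decays at least like a power of $1/N$. ∘

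## V. Conclusion and future work

For the quadratic template and large Gaussian systems, iterating the composition lift of a fixed graph reduces the error at the rate $1/T$, within the range of Theorem IV.1. In the same range, any graph with $m^T$ nodes has an error of at least this order. Adapting the graph to the matrices can therefore gain only a constant factor over $\mathcal G_0^{\circ T}$.

We have not shown that every single lift is strictly improving, nor that $T\operatorname{err}(\mathcal G_0^{\circ T})$ has a limit when first $n$ and then $T$ tend to infinity. The exponent $1/600$ comes from the crude estimates in Lemma III.3, and we do not know at which graph size the logarithmic decay of Theorem IV.1 gives way to the faster decay of Example IV.7. The analogous questions for polynomial templates are also open.
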